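\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}

\newcommand{\T}{{\rm T}}
\newcommand{\isdef}{\stackrel{\triangle}{=}}
\newcommand{\BBE}{\mathbb E}
\newcommand{\BBR}{\mathbb R}
\newcommand{\SE}{\mathcal E}
\newcommand{\SG}{\mathcal G}
\newcommand{\SI}{\mathcal I}
\newcommand{\SK}{\mathcal K}
\newcommand{\SL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Vanishing Excitation at Nearly Least Cost:\\
Asymptotically Sharp Competitive Ratios for Stable ARX Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

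\begin{document}
\maketitle

\begin{abstract}
A probing signal should supply only the information that normal operation fails to supply, but this shortfall is not known in advance.
This paper determines the price of not knowing it.
The plant is a stable, minimal, single-output ARX system of known order with $d$ parameters, driven by an arbitrary bounded exogenous nominal input.
The information matrix must asymptotically meet a prescribed weighted schedule that grows faster than $\ln k$ and has vanishing increments.
The benchmark is the least costly supplementary experiment, designed with knowledge of the plant, the noise, and the entire nominal input.
A causal law that knows none of these is constructed by letting the covariance matrix regulate the probing spectrum.
Almost surely, the probing signal vanishes, the estimate converges to the true parameter, and the probing energy at every horizon is at most $R$ times the benchmark plus a finite random constant.
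As $d\to\infty$, the ratio $R$ is $(1+o(1))\ln d$ for one input and at most $(1+o(1))\pi^{-2}\ln^2 d$ for any number of inputs.
In the worst case over plants and weights, both bounds are optimal, including their leading constants, among all laws that use only past data.
Laws that regulate only a bounded amplitude of white noise have no finite worst-case ratio, already for second-order plants.
\end{abstract}

\noindent\textbf{keywords:} system identification, self-regulating excitation, least costly identification, competitive analysis.

\section{Introduction}

Recursive identification is usually carried out while the plant is performing another task.
The nominal input provides some information for free, and a probing signal makes up the shortfall.
Since probing disturbs the plant, as little of it as possible should be used.

Existing schemes reduce the probing amplitude as the tracking or prediction error decreases \cite{adetola,cao}, let it decay on a timetable \cite{chenguo}, or probe only occasionally \cite{laiwei86}.
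Oveissi and Goel \cite{og} scale white noise by a power of the largest eigenvalue of the covariance matrix.
For a stable noise-free plant, they prove that the amplitude and the parameter error both tend to zero.
The self-tuning regulator can even be consistent with no probing, although only at a logarithmic rate when the reference is zero \cite{liu}.
These results show that little excitation is enough.
They do not compare the excitation used with the excitation that a given nominal input made necessary.

Least costly identification \cite{bombois} computes the necessary excitation when the plant and its operating conditions are known.
Adaptive input design \cite{gerencser,wagenmaker,ito} removes the need to know the plant.
An arbitrary nominal input poses a different difficulty, since its future cannot be learned from its past.
The question studied here is how much more energy a causal law must spend than a designer with hindsight, when both must maintain the same accuracy over time.

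The obstacle is that spent energy cannot be recovered, and the cheapest repair of the present shortfall may be useless for the next one.
The law proposed here therefore favors frequencies and input directions that both reduce the present uncertainty and have been used before.
Consider a stable, minimal, single-output ARX plant with $d$ parameters, a bounded exogenous nominal input, and an information schedule that grows faster than $\ln k$ with vanishing increments.
Up to an additive constant, the law spends at most $(1+o(1))\ln d$ times the hindsight optimum with one input, and at most $(1+o(1))\pi^{-2}\ln^2d$ times the optimum with several.
These factors do not depend on the poles, the conditioning, the nominal input, or the horizon.
In particular, probing stops for good whenever the nominal input alone meets the schedule.
Matching worst-case lower bounds hold for every law that uses only past data, even if it knows the plant.

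The analysis draws on several earlier ideas.
Multiplicative updates are classical in optimal design \cite{stt}.
Their use with a logarithmic potential, and the harmonic lower bound, come from online covering \cite{alon,bn}, and the matrix logarithm is a standard potential in online learning \cite{tsuda}.
For one input, a known plant, and a finite frequency grid, the design problem is an online covering semidefinite program, for which Elad, Kale, and Naor \cite{ekn} obtain a ratio logarithmic in the number of variables.
With several inputs, the decision variable is itself a matrix that can only increase.
A related matrix problem is online factorization, for which polylogarithmic ratios are known \cite{ntu}.
Online D-optimal design \cite{universal} has a different objective, namely regret against a fixed allocation.
The multi-input lower bound below adapts the triangular-matrix obstruction known from the noncommutative Doob inequality \cite{jx} and from private counting \cite{huu}.
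The new ingredients are a bound that is uniform over plants, a monotone matrix update that matches this obstruction with the exact constant, and the realization of both lower bounds by nominal inputs alone.

Section~\ref{sec:prelim} describes the model and two inequalities used later.
Section~\ref{sec:problem} defines the benchmark and the problem.
Section~\ref{sec:law} gives the excitation law and the main results.
Section~\ref{sec:examples} constructs the worst-case examples, and Section~\ref{sec:conclusions} closes with open questions.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Recursive Identification}

Consider the plant
\begin{equation}
y_k=\phi_k^\T\theta+e_k,\qquad u_k=\bar u_k+v_k,
\end{equation}
where $y_k\in\BBR$ is the output, $\bar u_k\in\BBR^m$ is the nominal input, and $v_k\in\BBR^m$ is the probing signal, which is zero for $k<0$.
The regressor and the parameter vector are
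\[
\phi_k\isdef[-y_{k-1}\ \cdots\ -y_{k-n}\ \ u_{k-1}^\T\ \cdots\ u_{k-n}^\T]^\T,
\qquad
\theta\isdef[a_1\ \cdots\ a_n\ \ b_1\ \cdots\ b_n]^\T,
\]
where $b_i\in\BBR^{1\times m}$.
Both have dimension $d\isdef n(m+1)$.
Let $A(z)\isdef z^n+a_1z^{n-1}+\dots+a_n$ and $B(z)\isdef b_1z^{n-1}+\dots+b_n$.
The following assumptions are made.
\begin{enumerate}
\item[(A1)] The zeros of $A$ lie in the open unit disk, and $B$ is nonzero at each of them.
\item[(A2)] The nominal input is bounded and deterministic, and the initial conditions are deterministic.
\item[(A3)] The noise $e_k$ is i.i.d.\ with zero mean and finite fourth moment. It may be identically zero.
\end{enumerate}

Given $P_0\succ0$ and $\hat\theta_0$, recursive least squares computes
\[
P_{k+1}^{-1}=P_k^{-1}+\phi_k\phi_k^\T,\qquad
\hat\theta_{k+1}=\hat\theta_k+P_{k+1}\phi_k(y_k-\phi_k^\T\hat\theta_k).
\]
By \cite[Thm.~1]{laiwei82} and \cite[Thm.~4.1]{chenguo}, under (A3) and for every causal input, almost surely,
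\begin{equation}
\|\hat\theta_k-\theta\|^2=O\big(\lambda_{\max}(P_k)\ln(2+\tr P_k^{-1})\big).
\label{eq:laiwei}
\end{equation}

Let $\bar\phi_k$ and $\bar P_k$ be the regressor and covariance obtained with the same noise and with $v\equiv0$.
By linearity, $\phi_k=\bar\phi_k+\psi_k$, where
\begin{equation}
\psi_{k+1}=\mathsf A\psi_k+\mathsf Bv_k,\qquad \psi_0=0,
\label{eq:state}
\end{equation}
and $\mathsf A$ has the stable characteristic polynomial $z^{nm}A(z)$.
Hence
\begin{equation}
P_k^{-1}=\bar P_k^{-1}+V_k+\sum_{i<k}(\bar\phi_i\psi_i^\T+\psi_i\bar\phi_i^\T),
\qquad V_k\isdef\sum_{i<k}\psi_i\psi_i^\T.
\label{eq:split}
\end{equation}

\subsection{Information Carried by a Probing Spectrum}

Let $\Gamma(z)\isdef(zI-\mathsf A)^{-1}\mathsf B$.
Functions of $z$ are evaluated at $z=e^{\jmath\omega}$, and an integral without limits is taken over $[-\pi,\pi]$ with respect to $d\omega/2\pi$.

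\begin{definition}
A \emph{spectrum} is a continuous periodic function $X(\omega)$ with Hermitian positive-semidefinite $m\times m$ values such that $X(-\omega)=\overline{X(\omega)}$.
Its \emph{energy} and its \emph{information} are
\[
\SE(X)\isdef\int\tr X,\qquad \SI(X)\isdef\int\Gamma X\Gamma^*.
\]
\end{definition}

If $v$ has finite support and Fourier transform $\tilde v$, then Parseval's identity gives
\begin{equation}
\sum_k\|v_k\|^2=\SE(\tilde v\tilde v^*),\qquad \sum_k\psi_k\psi_k^\T=\SI(\tilde v\tilde v^*).
\label{eq:parseval}
\end{equation}

\begin{lemma}
\label{lem:poly}
For each $c\in\BBR^d$, $c^\T\Gamma=p_c/(z^nA)$, where $p_c$ is a row of real polynomials of degree less than $2n$.
The map $c\mapsto p_c$ is injective, and it is bijective if $m=1$.
In particular, $\SI(I)\succ0$.
\end{lemma}

\begin{proof}
The entries of $c$ are the coefficients of a scalar polynomial $c_y$ and a row polynomial $c_u$, both of degree less than $n$, and $p_c=c_uA-c_yB$.
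If $p_c=0$, then (A1) implies that $A$ divides $c_y$.
Hence $c_y=0$ and $c_u=0$.
For $m=1$, both spaces have dimension $2n$.
\end{proof}

Let $\lambda_1,\dots,\lambda_n$ be the zeros of $A$, and define
\begin{equation}
K(\omega)\isdef n+\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|e^{\jmath\omega}-\lambda_i|^2},
\qquad\text{so that}\quad K\ge n,\quad \int K=2n.
\end{equation}
Throughout, $\varepsilon=1/r$ for an integer $r\ge4$.
The next result shows that a spectrum never needs to be much more concentrated than $K$, however resonant the plant is.

\begin{proposition}
\label{prop:smooth}
For every spectrum $X$, there exists a spectrum $Y$ such that
\[
\SI(Y)\succeq\SI(X),\qquad \SE(Y)=(1+\varepsilon)\SE(X),\qquad \tr Y\le\varepsilon^{-1}\SE(Y)K.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{A Modified Matrix Square Root}

For a Hermitian matrix $X\succ0$ of size $m$, define
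\begin{equation}
Q(X)\isdef\frac{(X^{1/2}+\alpha I)(X^{1/2}+\beta I)}{\beta-\alpha},
\qquad
\alpha\isdef\varepsilon\sqrt{\lambda_{\min}(X)},\quad
\beta\isdef\varepsilon^{-1}\sqrt{\lambda_{\max}(X)}.
\end{equation}
The derivative of the matrix logarithm at $X$ in the direction $S$ is
\[
\SL_X(S)\isdef\int_0^\infty(X+\lambda I)^{-1}S(X+\lambda I)^{-1}\,d\lambda.
\]
Define also
\begin{equation}
\gamma\isdef\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2,
\qquad
\kappa\isdef
\begin{cases}
1,&m=1,\\
\pi^{-2}\ln(2m/\varepsilon^5),&m\ge2.
\end{cases}
\end{equation}

\begin{proposition}
\label{prop:matrix}
Assume that the condition number of $X$ is at most $2m/\varepsilon$, and let $Q=Q(X)$.
Then $X\preceq Q^2\preceq\gamma X$, and
\[
\SL_X(QMQ)\succeq\kappa^{-1}M\qquad\text{for all }M\succeq0.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

Thus the positive-semidefinite increment $QMQ$ raises $\ln X$ at a rate of at least $M/\kappa$.
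The factor $\kappa$ is the source of the second logarithm in the multi-input case.

\section{Least-Cost Excitation Regulation Problem}
\label{sec:problem}

The required accuracy is $P_k^{-1}\succeq h_kH$, where the weight $H\succ0$ and the schedule $h_k$ are given.
\begin{enumerate}
\item[(A4)] The sequence $h_k>0$ is nondecreasing, $h_{k+1}-h_k\to0$, and $h_k/\ln k\to\infty$.
\end{enumerate}
For example, $h_k=(k+1)^a$ with $0<a<1$ satisfies (A4).
Define the achieved accuracy and the probing energy by
\begin{equation}
\mu_k\isdef\min_{c^\T Hc=1}c^\T P_k^{-1}c,
\qquad
E_T\isdef\sum_{k<T}\|v_k\|^2.
\label{eq:mu}
\end{equation}
For $H=I$, the quantity $1/\mu_k$ is the covariance measure $\lambda_{\max}(P_k)$ used in \cite{og}.

The benchmark is the energy of the cheapest supplementary experiment that covers every shortfall up to time $T$, that is,
\begin{equation}
E_T^\star\isdef\inf\big\{\SE(X):\ X\text{ is a spectrum},\ \ \bar P_k^{-1}+\SI(X)\succeq h_kH\ \text{ for all }k\le T\big\}.
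\label{eq:benchmark}
\end{equation}
It depends on the true plant, the noise realization, and the nominal input up to time $T$.
The following lemma shows that it bounds the cost of a designer who knows all three.

\begin{lemma}
\label{lem:benchmark}
Fix the noise realization.
\begin{enumerate}
\item[(a)] If $v$ is a zero-mean random signal and $\BBE P_k^{-1}\succeq h_kH$ for all $k\le T$, then $\BBE E_T\ge E_T^\star$.
\item[(b)] If $v$ is any signal, $\tau>0$, and $P_k^{-1}\succeq(1+\tau)h_kH$ for all $k\le T$, then $E_T\ge\tau E_T^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $v_k=0$ for $k\ge T$, so that $V_k\preceq\SI(\tilde v\tilde v^*)$ by \eqref{eq:parseval}.
In (a), the cross terms in \eqref{eq:split} have zero mean, so $X=\BBE\tilde v\tilde v^*$ is feasible in \eqref{eq:benchmark}.
In (b), $P_k^{-1}\preceq(1+\tau)(\bar P_k^{-1}+V_k/\tau)$, so $X=\tilde v\tilde v^*/\tau$ is feasible.
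\end{proof}

An \emph{excitation law} selects $v_k$ as a measurable function of $\{u_i\}_{i<k}$, $\{y_i\}_{i\le k}$, and a random seed that is independent of the noise.
The law may depend on $n$, $m$, $P_0$, $H$, and the schedule.

\begin{problem}
\label{prob:main}
Find an excitation law and a number $R$, as small as possible, such that, whenever (A1)--(A3) hold, almost surely,
\[
\text{(i) } v_k\to0,\qquad
\text{(ii) }\liminf_{k\to\infty}\frac{\mu_k}{h_k}\ge1,\qquad
\text{(iii) }\sup_T\,(E_T-RE_T^\star)<\infty.
\]
\end{problem}

Such a law is called \emph{$R$-competitive}.
For a fixed schedule and a fixed $P_0$, let $R^\star(n,m)$ be the infimum of the numbers $R$ such that an $R$-competitive law exists for every $H\succ0$.
The bounds on $R^\star(n,m)$ given below depend on neither the schedule nor $P_0$.

\section{Self-Regulating Excitation Spectrum}
\label{sec:law}

The law applies bursts, each of which is a single tone of small amplitude.
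It stores a cumulative spectrum $X_j$, where $j$ counts the bursts and $X_0\equiv I$.
Define the tolerance and the burst length
\[
\delta_k\isdef\Big(\frac{\ln(k+2)}{h_k}\Big)^{1/4},
\qquad
\ell_k\isdef\Big\lceil\Big(\sup_{i\ge k}(h_{i+1}-h_i)\Big)^{-1/2}\Big\rceil.
\]
By (A4), $\delta_k\to0$, $\ell_k\to\infty$, and $h_{k+\ell_k}-h_k\to0$.

Consider a time $k$ at which no burst is in progress.
If $\mu_k\ge(1-\delta_k)h_k$, then $v_k=0$ and $k$ is called \emph{idle}.
Otherwise, the next burst $j$ starts at $k_j\isdef k$ and is constructed as follows.
\begin{enumerate}
\item Let $c_j$ be a minimizer in \eqref{eq:mu}.
Let $\hat\Gamma_j$ and $\hat K_j$ be $\Gamma$ and $K$ computed from $\hat\theta_k$.
If $\hat\theta_k$ violates (A1), compute them instead from $A=z^n$ and $B=[1\ 0\ \cdots\ 0]$.
\item At each frequency, set $f_j\isdef Q(X_j)\hat\Gamma_j^*c_j$ and
\begin{equation}
Z_j\isdef\frac{f_jf_j^*}{\int\|f_j\|^2},\qquad
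S_j\isdef Z_j+\frac{\varepsilon}{m}\Big(\tr Z_j+\frac{\hat K_j}{2n}\Big)I,\qquad
X_{j+1}\isdef X_j+S_j.
\label{eq:update}
\end{equation}
The denominator is positive by Lemma~\ref{lem:poly}, and $\SE(S_j)=1+2\varepsilon$.
\item Draw $\omega$ with density proportional to $\tr S_j$.
Draw $\xi$ from an orthonormal eigenbasis of $S_j(\omega)$ with probability proportional to its eigenvalue, and draw an independent uniform phase $\varphi$.
Apply
\begin{equation}
v_{k+t}=\sqrt{2(1+2\varepsilon)/\ell_k}\;\operatorname{Re}\big(\xi e^{\jmath(\omega t+\varphi)}\big),\qquad 0\le t<\ell_k.
\label{eq:tone}
\end{equation}
\end{enumerate}
For one input, $Z_j$ is proportional to $X_j|c_j^\T\hat\Gamma_j|^2$.
This is the spectrum used so far, weighted by the sensitivity of the least accurately known parameter combination.

Let $J_k$ be the number of bursts started before time $k$.
The following proposition shows that the bursts deliver the information recorded in $X_j$ and that this information adds to the nominal information.

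\begin{proposition}
\label{prop:info}
Assume (A1)--(A4).
Under the law above, almost surely and uniformly over $c^\T Hc=1$,
\begin{align}
c^\T P_k^{-1}c&=c^\T(\bar P_k^{-1}+V_k)c+O(\delta_k^2)\,(c^\T\bar P_k^{-1}c+h_k),\label{eq:additive}\\
V_k&=\SI(X_{J_k})+o(J_k)+O(1),\label{eq:V}\\
E_k&=(1+2\varepsilon)J_k+o(J_k)+O(1).\label{eq:E}
\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:info}.
\end{proof}

\begin{theorem}
\label{thm:upper}
Assume (A1)--(A4).
There is an absolute constant $C_0$ such that the law above is $R_\varepsilon$-competitive for every $H\succ0$, where
\[
R_\varepsilon\isdef(1+C_0\varepsilon)\,\kappa\ln\big(C_0nm\kappa/\varepsilon^3\big).
\]
Moreover, almost surely, $\|\hat\theta_k-\theta\|^2=O(\ln k/h_k)\to0$, and, if $\sup_TE_T^\star<\infty$, then $v_k=0$ for all large $k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}
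\label{thm:lower}
For every schedule satisfying (A4), the following hold.
\begin{enumerate}
\item[(a)] If $n\ge2$, then $R^\star(n,1)\ge\sum_{j=1}^{\lfloor n/2\rfloor}1/j\ge\ln(n/2)$.
\item[(b)] For all $n$ and $m$, $R^\star(n,m)\ge\pi^{-2}\ln^2(2m+1)$. This bound holds already for $H=I$.
\item[(c)] Let $m=1$, $n\ge2$, and $R<\infty$. There exists $H\succ0$ for which no law $v_k=\sigma_kw_k$ is $R$-competitive, where $\sigma_k$ is uniformly bounded and determined by the past, and $w_k$ is i.i.d.\ with zero mean and unit variance and is independent of the past.
\end{enumerate}
These statements remain true if the plant is noise-free and known to the law, and if (i) is dropped.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}, which uses the examples of Section~\ref{sec:examples}.
\end{proof}

\begin{corollary}
\label{cor:sharp}
Under (A4), $R^\star(n,m)=O(\ln(2m)\ln(2nm))$ with an absolute constant, and
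\begin{align*}
R^\star(n,1)&=\ln n+O(\ln\ln n) &&\text{as }n\to\infty,\\
R^\star(n,m)&=(1+o(1))\,\pi^{-2}\ln^2m &&\text{as }m\to\infty\text{ with $n$ fixed},\\
\max_{n(m+1)\le d}R^\star(n,m)&=(1+o(1))\,\pi^{-2}\ln^2d &&\text{as }d\to\infty.
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $r=4$ for the first claim and with $r=\max\{4,\lceil\ln d\rceil\}$ for the others.
The lower bounds follow from Theorem~\ref{thm:lower}, with $n=1$ and $m=d-1$ for the last claim.
\end{proof}

\begin{remark}
The ratio $R_\varepsilon$ is uniform over plants, but the additive constant in (iii) is random and depends on the instance.
The lower bounds use shortfalls that are a small fraction of $h_k$, so they do not cover laws that may miss the schedule by a fixed percentage.
The proof of Theorem~\ref{thm:lower}(a) uses a weight $H\ne I$, and that of Theorem~\ref{thm:lower}(b) uses the fact that $v_k$ is chosen before $\bar u_k$ is seen.
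\end{remark}

\section{Worst-Case Examples}
\label{sec:examples}

This section constructs nominal inputs that present a sequence of shortfalls, all of which one cheap spectrum would cover.
The identity of that spectrum is revealed only gradually.

\begin{definition}
\label{def:test}
Fix a weight $H$ and a noise-free plant that satisfies (A1) and starts at rest.
Let the \emph{scenario} $\chi$ be uniform on a finite set, and let $\SG_1\subset\dots\subset\SG_N$ be a filtration on that set.
A \emph{test} consists of numbers $\Lambda,E_\circ>0$, real FIR filters $L_t$, and symmetric matrices $\Delta_t$, where $L_t$ and $\Delta_t$ are $\SG_t$-measurable and $\Delta_0=0$, with the following properties.
\begin{enumerate}
\item[(T1)] $\SI(L_tL_t^*)=\Lambda H-\Delta_t+\Delta_{t-1}$ for $1\le t\le N$.
\item[(T2)] For each $\chi$, there is a spectrum $Y$ with $\SE(Y)\le E_\circ$ and $\SI(Y)\succeq\Delta_t$ for all $t$.
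\end{enumerate}
\end{definition}

A test generates a bounded random nominal input in consecutive epochs.
An epoch begins at a time $T_0$, has an integer scale $s$, and ends at $T_N$, where
\[
T_t\isdef\min\{k:h_k\ge\Lambda ts\},\qquad 1\le t\le N.
\]
By (A4), $\sup_k(h_{k+3s}-h_k)=o(s)$.
The scales can therefore be chosen so that $s$ exceeds the filter lengths, $T_t-T_{t-1}\ge3s$, and $T_0/s\to0$ along the epochs.
Each epoch uses an independent copy of $\chi$.
On $[T_{t-1},T_t)$, the nominal input is the response of $L_t$ to $s$ consecutive vectors of fresh independent random signs, starting at $T_{t-1}$.

\begin{proposition}
\label{prop:test}
Consider a test and a law that satisfies (ii) and (iii) for its plant and every bounded nominal input.
Then, with all error terms understood in probability along the epochs,
\begin{align}
E_{T_N}&\le RE_\circ s+o(s),\label{eq:budget}\\
P_k^{-1}-\bar P_k^{-1}&\succeq s\Delta_t-o(s)I,\qquad T_t-s\le k\le T_t,\quad 1\le t\le N.\label{eq:demand}
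\end{align}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\begin{exmp}
\label{ex:siso}
\emph{A hidden resonance.}
Let $m=1$, $n\ge2$, $\rho,\tau\in(0,1)$, and
\[
A(z)=z^n+\rho,\qquad B(z)=1,\qquad H=\SI(|A|^2).
\]
Let $N=\lfloor n/2\rfloor$ and $\omega_j=(2j-1)\pi/n$ for $1\le j\le N$.
The solutions of $z^n=-1$ are $e^{\pm\jmath\omega_j}$, together with $-1$ when $n$ is odd.
The scenario is a random ordering $\chi_1,\dots,\chi_N$ of $\{1,\dots,N\}$.
Let $\Omega_t\isdef\{\chi_t,\dots,\chi_N\}$, and let $\SG_t$ be generated by $\Omega_1,\dots,\Omega_t$.

Fix a real polynomial $g_0$ of degree $n-1$ with $n-1$ simple zeros in $(-1,1)$ that include $\cos\omega_1,\dots,\cos\omega_N$.
For a nonempty $\Omega\subset\{1,\dots,N\}$, let $g_1$ be the polynomial of degree less than $N$ with $g_1(\cos\omega_j)=\mathbf 1_\Omega(j)/\cos(\omega_j/2)$.
For large $a$, the polynomial $g=ag_0+g_1$ also has $n-1$ simple zeros in $(-1,1)$.
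Hence
\[
p_\Omega(z)\isdef\tfrac12(z+1)\,z^{n-1}g\big(\tfrac12(z+z^{-1})\big)
\]
is a real polynomial of degree $2n-1$ with $2n-1$ distinct zeros on the unit circle, and
\begin{equation}
|p_\Omega(e^{\pm\jmath\omega_j})|=\mathbf 1_\Omega(j),\qquad p_\Omega(-1)=0.
\label{eq:indicator}
\end{equation}
On real polynomials $p$ of degree less than $2n$, define the quadratic form
\[
F_\Omega(p)\isdef\frac{\int|p|^2}{\int|p_\Omega|^2}-a'\sum_{z:\,p_\Omega(z)=0}|p(z)|^2.
\]
The sum vanishes only on multiples of $p_\Omega$, and $F_\Omega(p_\Omega)=1$.
By compactness of the unit sphere, for large $a'$,
\begin{equation}
F_\Omega(p)<(1+\tau)|p(e^{\jmath\omega_j})|^2\qquad\text{for all }p\ne0\text{ and all }j\in\Omega.
\label{eq:finsler}
\end{equation}
Replacing point evaluations by Dirichlet kernels gives $F_\Omega(p)=\int D_\Omega|p|^2$ for a real even trigonometric polynomial $D_\Omega$.

Set $D_{\Omega_0}\isdef0$, and choose $\Lambda$ so large that $\Lambda-D_{\Omega_t}+D_{\Omega_{t-1}}$ is always positive.
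By the Fej\'er--Riesz theorem, this function equals $|L_t'|^2$ for a real FIR filter $L_t'$.
None of $p_\Omega$, $\Lambda$, and $L_t'$ depends on $\rho$.
Define
\[
L_t\isdef z^{-n}AL_t',\qquad \Delta_t\isdef\int|A|^2D_{\Omega_t}\Gamma\Gamma^*,\qquad E_\circ\isdef(1+\tau)(1-\rho)^2.
\]
Then (T1) holds, and $c^\T\Delta_tc=F_{\Omega_t}(p_c)$.
Since $|A(e^{\jmath\omega_j})|=1-\rho$ and \eqref{eq:finsler} is strict, (T2) holds for a spectrum of energy $E_\circ$ concentrated sufficiently near $\pm\omega_{\chi_N}$.
\hfill$\Diamond$
\end{exmp}

\begin{exmp}
\label{ex:miso}
\emph{A hidden input direction.}
Let $A=z^n$, $B=[1\ 0\ \cdots\ 0]$, and $\tau\in(0,1)$.
Up to sign, the entries of $\phi_k$ are distinct delayed input components, so $H\isdef\SI(I)=I$.
Let $N=m$, let $\chi$ be uniform on $\{\pm1\}^m$, and let $\SG_t$ be generated by $\chi_1,\dots,\chi_t$.
With $\Pi_t$ denoting the projection onto the first $t$ coordinates, set $D_0\isdef0$ and
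\[
D_t\isdef\Pi_t\chi\chi^\T\Pi_t-(1+\tau^{-1})\,m\,(I-\Pi_t),\qquad 1\le t\le m.
\]
Writing $\Pi_t\chi=\chi-(I-\Pi_t)\chi$ shows that $D_t\preceq Y\isdef(1+\tau)\chi\chi^\T$.
For large $\Lambda$, the choices
\[
L_t\isdef(\Lambda I-D_t+D_{t-1})^{1/2},\qquad \Delta_t\isdef\int\Gamma D_t\Gamma^*,\qquad E_\circ\isdef(1+\tau)m
\]
therefore form a test.
The diagonal block of $\Delta_t$ that corresponds to $u_{k-1}$ is $D_t$.
\hfill$\Diamond$
\end{exmp}

\section{Conclusions}
\label{sec:conclusions}

For stable, minimal, single-output ARX plants with bounded exogenous nominal inputs and schedules satisfying (A4), letting the covariance regulate the probing spectrum gives vanishing excitation and parameter convergence at nearly the cost of a design made with hindsight.
The worst-case price of causality is asymptotically $\ln d$ with one input and $\pi^{-2}\ln^2d$ with an unrestricted number of inputs.

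When both $m$ and $\ln n/\ln m$ are large, the bounds proved here do not determine the order of $R^\star(n,m)$.
Explicit bounds on the additive constant, and nominal inputs generated by an adaptive controller, also remain open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:smooth}}
\label{app:smooth}

\begin{proof}
Let $\SK_r$ be the space of functions $p/(z^nA)^r$, where $p$ is a complex polynomial of degree less than $2nr$.
Let $z_1,\dots,z_{2nr}$ be the zeros of $(z^nA)^r$.
The Takenaka--Malmquist functions
\[
\frac{\sqrt{1-|z_j|^2}}{z-z_j}\prod_{i<j}\frac{1-\bar z_iz}{z-z_i},\qquad 1\le j\le 2nr,
\]
form an orthonormal basis of $\SK_r$ on the unit circle \cite{ninness}.
Summing their squared moduli shows that the reproducing kernel $K_r$ of $\SK_r$ satisfies $K_r(\omega,\omega)=rK(\omega)$.
Define
\[
W(\omega,\omega')\isdef\frac{|K_r(\omega,\omega')|^2}{rK(\omega')}.
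\]
The reproducing property gives $\int W(\cdot,\omega')=1$, and the Cauchy--Schwarz inequality gives $W(\omega,\omega')\le rK(\omega)$.

Let $g\in\SK_1$.
Then $gK_r(\cdot,\omega')\in\SK_{r+1}$, and evaluation at $\omega'$ has squared norm $(r+1)K(\omega')$ on $\SK_{r+1}$.
Hence
\[
|g(\omega')|^2r^2K(\omega')^2\le(r+1)K(\omega')\int|g|^2|K_r(\cdot,\omega')|^2,
\]
that is,
\begin{equation}
|g(\omega')|^2\le(1+\varepsilon)\int|g|^2\,W(\cdot,\omega').
\label{eq:fejer}
\end{equation}

Set $Y(\omega)\isdef(1+\varepsilon)\int W(\omega,\cdot)X$.
Since $A$ is real, $W(-\omega,-\omega')=W(\omega,\omega')$, so $Y$ is a spectrum.
The two properties of $W$ give the claims about $\SE(Y)$ and $\tr Y$.
For $c\in\BBR^d$ and each column $\xi$ of $X(\omega')^{1/2}$, apply \eqref{eq:fejer} to $g=c^\T\Gamma\xi$, which lies in $\SK_1$ by Lemma~\ref{lem:poly}.
Summing over the columns and integrating over $\omega'$ gives $c^\T\SI(X)c\le c^\T\SI(Y)c$.
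\end{proof}

\subsection{Proof of Proposition \ref{prop:matrix}}
\label{app:matrix}

\begin{proof}
Each eigenvalue $x$ of $X$ satisfies $\sqrt x\le\sqrt x+\alpha\le(1+\varepsilon)\sqrt x$ and
\[
1\le\frac{\sqrt x+\beta}{\beta-\alpha}\le\frac{1+\varepsilon}{1-\varepsilon^2}.
\]
Thus $X\preceq Q^2\preceq\gamma X$.
For $m=1$, it follows that $\SL_X(QMQ)=Q^2M/X\ge M$.

Let $m\ge2$.
For $x,a>0$,
\[
\frac1{\sqrt x+a}=\frac1\pi\int_0^\infty\frac{\sqrt\lambda\,d\lambda}{(\lambda+a^2)(\lambda+x)}.
\]
Since $Q^{-1}=(X^{1/2}+\alpha I)^{-1}-(X^{1/2}+\beta I)^{-1}$, this gives
\[
Q^{-1}=\int_0^\infty w(\lambda)(X+\lambda I)^{-1}d\lambda,
\qquad
w(\lambda)\isdef\frac{\sqrt\lambda}{\pi}\Big(\frac1{\lambda+\alpha^2}-\frac1{\lambda+\beta^2}\Big).
\]
The expression in parentheses lies between $0$ and $1/\lambda$, so
\[
\int_0^\infty w^2\,d\lambda\le\frac1{\pi^2}\int_0^\infty\Big(\frac1{\lambda+\alpha^2}-\frac1{\lambda+\beta^2}\Big)d\lambda=\frac1{\pi^2}\ln\frac{\beta^2}{\alpha^2}\le\kappa.
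\]
For every vector $\xi$,
\[
M^{1/2}\xi=\int_0^\infty w(\lambda)\,M^{1/2}Q(X+\lambda I)^{-1}\xi\,d\lambda.
\]
The Cauchy--Schwarz inequality now yields $\xi^*M\xi\le\kappa\,\xi^*\SL_X(QMQ)\xi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:info}}
\label{app:info}

\begin{proof}
Condition on the entire noise sequence.
Then $\bar\phi_i$ is deterministic, and the distribution of the seed is unchanged.
By \eqref{eq:tone}, each burst has energy at most $3$ and has zero mean given the history at its start.

Fix $k$, and consider an entry of $C_k\isdef\sum_{i<k}\bar P_k^{1/2}\bar\phi_i\psi_i^\T$.
Since $\sum_{i<k}\bar P_k^{1/2}\bar\phi_i\bar\phi_i^\T\bar P_k^{1/2}\preceq I$, this entry equals $\sum_{i<k}\eta_i^\T v_i$ for deterministic vectors $\eta_i$ with $\sum_i\|\eta_i\|^2\le\|\Gamma\|_\infty^2$.
The contributions of the successive bursts to this sum are martingale differences.
The square of each is at most $3\sum\|\eta_i\|^2$, with the sum taken over the times of that burst.
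These bounds are predictable and add up to at most $3\|\Gamma\|_\infty^2$.
Hoeffding's exponential supermartingale therefore shows that the entry exceeds $x$ in modulus with probability at most $2\exp(-x^2/(6\|\Gamma\|_\infty^2))$.
By the Borel--Cantelli lemma, $\|C_k\|=O(\sqrt{\ln k})=O(\delta_k^2\sqrt{h_k})$.
Since
\[
\Big|c^\T\sum_{i<k}\bar\phi_i\psi_i^\T c\Big|\le(c^\T\bar P_k^{-1}c)^{1/2}\|C_k\|\,\|c\|,
\]
equation \eqref{eq:additive} follows from \eqref{eq:split}.

During a burst, let $\psi_i'$ be the steady-state response to the tone, obtained by replacing $\xi$ with $\Gamma(e^{\jmath\omega})\xi$ in \eqref{eq:tone}.
At idle times, let $\psi_i'=0$.
Then $\psi'$ satisfies \eqref{eq:state} except at the two ends of each burst $j$, where that burst contributes a defect of size $O(\ell_{k_j}^{-1/2})$.
Since $\mathsf A$ is stable,
\begin{equation}
\sum_{i<k}\|\psi_i-\psi_i'\|^2=O\Big(\sum_{j<J_k}\ell_{k_j}^{-1}\Big)=o(J_k)+O(1).
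\label{eq:transient}
\end{equation}
The sum of $\psi_i'\psi_i'^\T$ over burst $j$ is uniformly bounded, and averaging over $\varphi$, $\xi$, and $\omega$ shows that its conditional mean is $\SI(S_j)$.
The strong law for bounded martingale differences gives $\sum_{i<k}\psi_i'\psi_i'^\T=\SI(X_{J_k})+o(J_k)+O(1)$.
Together with \eqref{eq:transient} and the Cauchy--Schwarz inequality, this proves \eqref{eq:V}.
The same strong law proves \eqref{eq:E}, since the conditional mean energy of each burst is $1+2\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\begin{proof}
Fix a sample path on which \eqref{eq:laiwei} and Proposition~\ref{prop:info} hold and $\sum_{i<k}e_i^2=O(k)$.
By \eqref{eq:update}, $S_j\succeq\frac{\varepsilon}{2m}I$, and the condition number of $S_j(\omega)$ is at most $1+m/\varepsilon$.
Hence, for some $c_0>0$,
\begin{equation}
X_j\succeq\frac{\varepsilon j}{2m}I,\qquad
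\lambda_{\max}(X_j)\le\frac{2m}{\varepsilon}\lambda_{\min}(X_j),\qquad
\SI(S_j)\succeq c_0H.
\label{eq:floor}
\end{equation}

\emph{Step 1: the schedule is met.}
Property (i) follows from $\ell_k\to\infty$.
Define
\[
\nu_k\isdef\min_{c^\T Hc=1}c^\T\big(\bar P_k^{-1}+\SI(X_{J_k})\big)c.
\]
By \eqref{eq:additive}, \eqref{eq:V}, and \eqref{eq:floor}, $\mu_k=(1+o(1))\nu_k+o(h_k)$.
In particular, $h_k-\nu_k\le o(h_k)$ along idle times.
The sequence $\nu_k$ is nondecreasing, and each burst raises it by at least $c_0$.
During all but finitely many bursts, $h_k$ rises by less than $c_0$.
Let $k'$ be the last idle time not exceeding $k$, with $k'=0$ if there is none.
Since $(k',k]$ is covered by bursts,
\[
h_k-\nu_k\le h_{k'}-\nu_{k'}+O(1)\le o(h_k).
\]
This proves (ii).
Since the plant is stable and its input is bounded, $\tr P_k^{-1}=O(k)$.
Thus \eqref{eq:laiwei} gives $\|\hat\theta_k-\theta\|^2=O(\ln k/h_k)\to0$.

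If there are finitely many bursts, nothing remains to be proved, so assume that there are infinitely many.
Since (A1) is an open condition, $\hat\Gamma_j\to\Gamma$ and $\hat K_j\to K$ uniformly in $\omega$.
In the rest of the proof, the error terms refer to $j\to\infty$ and do not depend on $\omega$, on the horizon $T$, or on the comparison spectrum $Y$.

\emph{Step 2: each burst responds to a true shortfall.}
Let $k=k_j$ and $\bar h\isdef c_j^\T\bar P_k^{-1}c_j$.
For large $j$, the triggering condition and \eqref{eq:additive} give
\[
\bar h+c_j^\T V_kc_j-\tfrac12\delta_k(\bar h+h_k)<(1-\delta_k)h_k.
\]
Thus $0\le c_j^\T V_kc_j<(1-\delta_k/2)(h_k-\bar h)$.
If $Y$ is feasible in \eqref{eq:benchmark} and $k_j\le T$, then \eqref{eq:V} yields
\[
c_j^\T\SI(Y)c_j\ge h_k-\bar h\ge c_j^\T\SI(X_j)c_j-o(j).
\]
Write $\langle M,X\rangle\isdef\int\tr(MX)$ and $M_j\isdef\hat\Gamma_j^*c_jc_j^\T\hat\Gamma_j$.
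For every spectrum $X$, $\langle M_j,X\rangle=c_j^\T\SI(X)c_j+o(1)\SE(X)$.
Since $\SE(X_j)=O(j)$, it follows from \eqref{eq:floor} that $\langle M_j,X_j\rangle\ge c_0j/2$ for large $j$.
If in addition $\SE(Y)\le j$, then
\begin{equation}
\langle M_j,Y\rangle\ge(1-o(1))\langle M_j,X_j\rangle.
\label{eq:violation}
\end{equation}

\emph{Step 3: each burst raises a potential.}
For $X\succ0$ and $S\succeq0$, the resolvent identity gives
\[
\ln(X+S)-\ln X=\SL_X(S)-\int_0^\infty(X+\lambda I)^{-1}S(X+S+\lambda I)^{-1}S(X+\lambda I)^{-1}d\lambda.
\]
The last term has norm at most $\|S\|^2/(2\lambda_{\min}(X)^2)$.
By Proposition~\ref{prop:matrix},
\[
\langle M_j,X_j\rangle\le\int\|f_j\|^2\le\gamma\langle M_j,X_j\rangle,
\qquad
\|f_j(\omega)\|^2=O\big(\lambda_{\max}(X_j(\omega))\big).
\]
With \eqref{eq:floor}, this gives $\|S_j(\omega)\|=O(\lambda_{\min}(X_j(\omega))/j)$.
Moreover, $S_j\succeq Z_j=Q(X_j)M_jQ(X_j)/\int\|f_j\|^2$.
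Proposition~\ref{prop:matrix} therefore implies
\[
\ln X_{j+1}-\ln X_j\succeq\frac{M_j}{\gamma\kappa\langle M_j,X_j\rangle}-O(j^{-2})I.
\]
Let $\Phi_j\isdef\langle Y,\ln X_j\rangle$ and $\kappa'\isdef(1+\varepsilon)\gamma\kappa$.
By \eqref{eq:violation}, there is an integer $j_0$, independent of $T$ and $Y$, such that
\begin{equation}
\Phi_{j+1}-\Phi_j\ge1/\kappa'\qquad\text{whenever }j\ge\max\{j_0,\SE(Y)\}\text{ and }k_j\le T.
\label{eq:progress}
\end{equation}
By \eqref{eq:update} and the convergence of $\hat K_j$, the integer $j_0$ can be enlarged so that
\begin{equation}
X_j\succeq\frac{\varepsilon jK}{4nm}I,\qquad \SE(X_j)\le2j\qquad\text{for all }j\ge j_0.
\label{eq:prior}
\end{equation}

\emph{Step 4: the potential bounds the number of bursts.}
Fix $T$, and let $J\isdef J_T$ and $j_1\isdef\max\{j_0,\lceil(1+\varepsilon)(E_T^\star+1)\rceil\}$.
Apply Proposition~\ref{prop:smooth} to a nonzero feasible spectrum of energy at most $E_T^\star+1$, and scale up the result.
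This gives a feasible $Y$ with $\SE(Y)=j_1$ and $\tr Y\le j_1K/\varepsilon$.
Suppose that $J>j_1$.
By \eqref{eq:progress}, \eqref{eq:prior}, and Jensen's inequality for the probability density $\tr Y/j_1$,
\[
\frac{J-j_1}{\kappa'}\le\Phi_J-\Phi_{j_1}
\le\int\tr Y\,\ln\frac{4nm\tr X_J}{\varepsilon j_1K}
\le j_1\ln\frac{4nm\,\SE(X_J)}{\varepsilon^2j_1}
\le j_1\ln\frac{8nmJ}{\varepsilon^2j_1}.
\]
Applying $\ln x\le\varepsilon x/\kappa'+\ln(\kappa'/\varepsilon)$ with $x=J/j_1$ gives
\begin{equation}
J\le\frac{1+\kappa'\ln(8nm\kappa'/\varepsilon^3)}{1-\varepsilon}\;j_1.
\label{eq:count}
\end{equation}
This also holds when $J\le j_1$.

By \eqref{eq:E}, $E_T\le(1+3\varepsilon)J+O(1)$, and $j_1\le(1+\varepsilon)E_T^\star+O(1)$, both uniformly in $T$.
Since $\varepsilon\le1/4$ and $\kappa\ge4/5$, inequality \eqref{eq:count} gives (iii) with $R=R_\varepsilon$ for an absolute constant $C_0$.
Finally, if $E_T^\star$ is bounded, then \eqref{eq:count} bounds $J_T$, which is incompatible with infinitely many bursts.
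\end{proof}

\subsection{Proof of Proposition \ref{prop:test}}
\label{app:test}

\begin{proof}
Every realization of the nominal input is bounded.
By Fubini's theorem, (ii) and (iii) hold almost surely under the joint distribution of the nominal input and the seed.

The information collected before $T_0$ is $O(T_0)=o(s)$, and the transients of the stable plant contribute $O(1)$.
By the ergodic theorem and (T1), uniformly over $T_{t-1}\le k\le T_t$,
\[
\bar P_k^{-1}=s\big(\Lambda(t-1)H-\Delta_{t-1}\big)+\min\{k-T_{t-1},s\}\,\SI(L_tL_t^*)+o(s).
\]
Recall that $h_k$ changes by $o(s)$ over $s$ steps.
It follows that the shortfall $h_kH-\bar P_k^{-1}$ is at most $o(s)I$ for $k\le T_0$, at most $s\Delta_{t-1}+o(s)I$ on $[T_{t-1},T_{t-1}+s]$, and at most $s\Delta_t+o(s)I$ on $[T_{t-1}+s,T_t]$.
By (T2) and $\SI(I)\succ0$, a spectrum $sY+o(s)I$ is feasible in \eqref{eq:benchmark} for $T=T_N$.
Hence $E_{T_N}^\star\le E_\circ s+o(s)$, and (iii) gives \eqref{eq:budget}.
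On $[T_t-s,T_t]$, the shortfall equals $s\Delta_t+o(s)$ and $h_k=O(s)$, so (ii) gives \eqref{eq:demand}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}
Suppose that, for each test used below, some law satisfies (ii) and (iii) with the same number $R$.
The estimates below hold in probability along the epochs.
The scenario of an epoch takes finitely many values and is independent of the remaining randomness, which consists of the seed, the signs, and the earlier scenarios.
For each epoch, the remaining randomness can therefore be fixed so that the estimates hold for all scenarios at once, with deterministic error terms.
Once this is done, $\{v_k\}_{k<T_t}$ is a $\SG_t$-measurable function of $\chi$, and $\BBE$ denotes the average over $\chi$.

\emph{Part (a).}
Use Example~\ref{ex:siso}.
Let $c_\Omega$ be the vector that corresponds to $p_\Omega$ in Lemma~\ref{lem:poly}, and define
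\[
x_{j,t}\isdef s^{-1}c_{\{j\}}^\T V_{T_t}c_{\{j\}},
\]
which is nonnegative and nondecreasing in $t$.
Below, $C$ denotes constants that do not depend on $\rho$ or $s$, and $o_\rho$ denotes quantities that do not depend on $s$ and tend to zero as $\rho\to1$.
On the unit circle, $(1-\rho)/|A|$ is at most $1$, equals $1$ where $z^n=-1$, and tends to zero uniformly away from these points.
Hence, for every continuous $g\ge0$,
\begin{equation}
\sup_\omega\frac{(1-\rho)^2g}{|A|^2}=\max_{z^n=-1}g+o_\rho.
\label{eq:peak}
\end{equation}
Taking $g=\sum_j|p_{\{j\}}|^2$ and using \eqref{eq:parseval}, \eqref{eq:budget}, and \eqref{eq:indicator} gives
\begin{equation}
\sum_jx_{j,N}\le(1+\tau)R+o_\rho+o(1).
\label{eq:total}
\end{equation}

Fix $t$, and write $\Omega=\Omega_t$ and $c=c_\Omega$.
By \eqref{eq:budget}, $\sum_{k\le T_t}\|\psi_k\|^2=O(s)$, so some $k'\in[T_t-s,T_t]$ satisfies $\|\psi_{k'}\|=O(1)$.
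Let $\tilde v$ be the Fourier transform of $\{v_k\}_{k<k'}$.
The response to this truncated signal has energy $O(1)$ from time $k'$ on, and hence
\begin{equation}
V_{k'}=\SI(|\tilde v|^2)+O(1).
\label{eq:truncated}
\end{equation}

Next, let $\tilde\eta$ be the Fourier transform of $\{c^\T\bar\phi_k\}_{k<k'}$.
Apart from a part of energy $o(s)$, this sequence consists of the responses of $z^{-2n}p_\Omega L_i'$, $i\le t$, to separate blocks of $s$ random signs.
By the ergodic theorem and $\int|A|^{-2}=(1-\rho^2)^{-1}$,
\[
\int\frac{|p_\Omega|^2}{|A|^2}|\tilde\eta|^2=s\sum_{i\le t}\int\frac{|p_\Omega|^4|L_i'|^2}{|A|^2}+o(s)\le\frac{Cs}{1-\rho}+o(s).
\]
By \eqref{eq:budget}, $\int|\tilde v|^2\le C(1-\rho)^2s+o(s)$.
Parseval's identity and the Cauchy--Schwarz inequality then give
\[
\Big|\sum_{k<k'}(c^\T\bar\phi_k)(c^\T\psi_k)\Big|\le Cs\sqrt{1-\rho}+o(s).
\]
Since $c^\T\Delta_tc=1$, it follows from \eqref{eq:split} and \eqref{eq:demand} that
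\begin{equation}
s^{-1}c^\T V_{k'}c\ge1-o_\rho-o(1).
\label{eq:needed}
\end{equation}
By \eqref{eq:indicator}, the function $g=\big||p_\Omega|^2-\sum_{j\in\Omega}|p_{\{j\}}|^2\big|$ vanishes where $z^n=-1$.
Combining \eqref{eq:peak}, \eqref{eq:truncated}, \eqref{eq:needed}, and $V_{k'}\preceq V_{T_t}$ yields
\[
\sum_{j\in\Omega_t}x_{j,t}\ge1-o_\rho-o(1).
\]

Given $\SG_t$, the numbers $x_{j,t}$ are fixed and $\chi_t$ is uniform on $\Omega_t$.
Therefore
\[
\BBE\sum_jx_{j,N}\ge\sum_{t=1}^N\BBE\,x_{\chi_t,t}\ge\big(1-o_\rho-o(1)\big)\sum_{t=1}^N\frac1{N-t+1}.
\]
Compare with \eqref{eq:total}, and let $s\to\infty$, then $\rho\to1$, and then $\tau\to0$.
This proves (a).

\emph{Part (b).}
Use Example~\ref{ex:miso}, and let $U_t\isdef s^{-1}\sum_{k\le T_t-2}v_kv_k^\T$.
Given the scenarios and the past, $\bar u_k$ has zero mean and $v_k$ is fixed.
Thus $\sum_k\bar u_kv_k^\T$ is a martingale.
Its predictable variation up to $T_N$ is $O(E_{T_N})=O(s)$, so it is $o(s)$ in probability.
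The block of \eqref{eq:demand} that corresponds to $u_{k-1}$ therefore gives $U_t\succeq D_t-o(1)I$.
Fixing the remaining randomness and passing to a limit along a subsequence of epochs yields $\SG_t$-measurable matrices with
\[
0\preceq U_1\preceq\dots\preceq U_m,\qquad
\Pi_tU_t\Pi_t\succeq\Pi_t\chi\chi^\T\Pi_t,\qquad
\tr U_m\le(1+\tau)Rm.
\]

The second inequality implies that $\Pi_t\chi=\Pi_tU_t^{1/2}\xi_t$ for a $\SG_t$-measurable vector $\xi_t$ with $\|\xi_t\|\le1$.
The vector $\zeta_t\isdef U_t^{1/2}\xi_t$ is $\SG_t$-measurable, agrees with $\chi$ in its first $t$ entries, and satisfies $\zeta_t\zeta_t^\T\preceq U_m$.
Since $\chi_{t+1},\dots,\chi_m$ are independent of $\zeta_t$, it follows that $\BBE[\diag(\chi)\zeta_t]=\mathbf 1_t$, the vector with $t$ ones followed by zeros.
By Jensen's inequality,
\[
\bar U\isdef\BBE[\diag(\chi)\,U_m\diag(\chi)]\succeq\mathbf 1_t\mathbf 1_t^\T,\qquad 1\le t\le m.
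\]
Hence the triangular matrix $\mathsf T\isdef[\mathbf 1_1\ \cdots\ \mathbf 1_m]$ factors as $\bar U^{1/2}\mathsf C$, where the columns of $\mathsf C$ have norm at most $1$.
Its nuclear norm therefore satisfies
\[
\|\mathsf T\|_*^2\le m\tr\bar U\le(1+\tau)Rm^2.
\]
The matrix $(\mathsf T^\T\mathsf T)^{-1}$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$.
Its eigenvalues are $4\sin^2\frac{(2j-1)\pi}{4m+2}$, $1\le j\le m$.
Using $\sin x\le x$,
\[
\|\mathsf T\|_*\ge\frac{2m+1}{\pi}\sum_{j=1}^m\frac1{2j-1}\ge\frac m\pi\ln(2m+1).
\]
Letting $\tau\to0$ proves (b).

\emph{Part (c).}
Return to Example~\ref{ex:siso} with $t=1$, and let $r_l$ be the Fourier coefficients of $|c^\T\Gamma|^2$.
They decay geometrically, and $r_0\le C/(1-\rho)$.
By \eqref{eq:parseval},
\[
c^\T V_{k'}c\le r_0E_{T_1}+2\sum_{k<T_1}v_k\sum_{l\ge1}r_lv_{k-l}.
\]
For $v_k=\sigma_kw_k$, the last sum is a martingale whose predictable variation is $O(E_{T_1})=O(s)$, so it is $o(s)$ in probability.
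By \eqref{eq:budget}, $s^{-1}c^\T V_{k'}c\le C(1-\rho)+o(1)$.
For $\rho$ sufficiently close to $1$, depending only on $n$, $\tau$, and $R$, this contradicts \eqref{eq:needed}.

None of the three arguments uses (i), the presence of noise, or ignorance of the plant.
\end{proof}

\end{document}
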